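# A short proof of Schäl's theorem on local optimality in the multi-period mean-variance problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a frictionless, arbitrage-free market with finitely many periods, square-integrable discounted prices and a deterministic mean-variance tradeoff. Schäl showed that the locally optimal plan for a quadratic utility minimizes the conditional variances of the future gains given their conditional means, and that it has the same expected gain as the globally optimal plan. We derive this theorem from one conditional expectation, which is shared by a sum and a product.

## 1. Introduction and Summary

Let a bond and $d$ stocks be traded at the dates $t=0,\dots,T$ without frictions, short-sale limits or arbitrage, and let the discounted prices be square-integrable. For a self-financing plan $\xi$, write $G_t(\xi)$ for the discounted gain up to time $t$ and $G_{t,T}(\xi)$ for the gain after $t$. Conditioning on the history up to $t$ is indicated by $E_t$ and $\operatorname{Var}_t$. The multi-period form of Markowitz's problem (see [7], [8]) is

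$$\min_\xi \operatorname{Var}[G_T(\xi)]\quad\text{subject to}\quad E[G_T(\xi)]=g. \tag{1.1}$$

It is solved by scaling a *globally optimal* plan, that is, a minimizer of $E[\{1-G_T(\xi)\}^2]$. Schäl [9] compares such a plan with a *locally optimal* one, whose portfolio at each date $t$ minimizes $E_t[\{1-G_{t,T}(\xi)\}^2]$ when the later portfolios are held fixed.

Let $\lambda_t$ be the portfolio whose gain $Y_{t+1}$ over $(t,t+1]$ is closest to $1$ in conditional mean square. Assume that the quantities $\kappa_t=E_t[Y_{t+1}]$ are deterministic (Condition 3.2), and put

$$\gamma_t=\prod_{m=t}^{T-1}(1-\kappa_m),\qquad \xi^0_t=\gamma_{t+1}\lambda_t,\qquad \xi^*_t=(1-G_t(\xi^*))\lambda_t . \tag{1.2}$$

Under these assumptions, the main theorem of [9] (Theorems 4.4, 5.4, 5.6 and Corollary 5.7 there) asserts the following.

**(A)** The plan $\xi^*$ is globally optimal, and $\xi^0$ is locally optimal.

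**(B)** $E_t[G_{t,T}(\xi^0)]=1-\gamma_t$ for all $t$, and $E[G_T(\xi^*)]=E[G_T(\xi^0)]=1-\gamma_0$.

**(C)** For every real $c$, the plan $c\xi^*$ solves (1.1) with $g=c(1-\gamma_0)$, and for each $t<T$ the plan $c\xi^0$ solves

$$\min_\xi \operatorname{Var}_t[G_{t,T}(\xi)]\quad\text{subject to}\quad E_m[G_{m,T}(\xi)]=c(1-\gamma_m),\quad t\le m<T. \tag{1.3}$$

We prove (A)–(C), together with the uniqueness of the optimal gain processes. As in [9], the passage from local optimality to minimal conditional variance (Theorem 5.3) does not need Condition 3.2.

The idea is that the shortfall from the target $1$ is a sum under $\xi^0$ and a product under $\xi^*$. Started at $t$, both have the conditional expectation $\gamma_{t+1}(1-Y_{t+1})$ at time $t+1$. Both are therefore orthogonal to the gains of the period $(t,t+1]$. Earlier periods contribute a known *factor* to the product, which preserves this orthogonality. They contribute a known *summand* to the sum, which preserves orthogonality to gains of conditional mean zero. By the constraints in (1.3), a competitor deviates only by such gains. So each optimality statement is an instance of Pythagoras' theorem.

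The only earlier proof of the whole theorem known to us is that of [9]. It uses regular conditional probabilities, a pointwise no-arbitrage condition, projections in $\omega$-dependent Hilbert spaces and measurable selection. It treats $\xi^*$ by a reduction to proportional plans followed by an induction, and $\xi^0$ by three backward inductions. Here these steps are replaced by one linear equation and the tower property. No inequality is passed from one period to the next, and no result of [9] is used.

Several ingredients are known. The projection of $1$ on the zero-cost gains goes back to Hansen and Richard [6]. Normal equations for local criteria are the basis of the sequential regression of Föllmer and Schweizer [5] (see also [3]), and Lemma 5.2 is a form of [9, Proposition 5.5]. Related first-order conditions, for a different local mean-variance criterion, are given in [1] and [4]. The orthogonality of the product to all gains expresses Schweizer's result that the minimal and variance-optimal signed martingale measures agree under Condition 3.2 (see [10], [11]), so Section 4 is in substance a known argument. The telescoping sum in Lemma 3.3 also occurs in [2, Section 2.2]. Our contribution is the common treatment of both plans in Lemma 3.3 and the direct proof of Theorem 5.3.

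## 2. The market model

Let $(\Omega,F,P)$ carry a filtration $\{F_t,\ 0\le t\le T\}$ with $F_0$ trivial. The discounted stock prices form an adapted, square-integrable, $\mathbf R^d$-valued process $\{\breve S_t\}$, and we put $X_{t+1}:=\breve S_{t+1}-\breve S_t$. Relations between random variables hold almost surely. Empty sums are $0$ and empty products are $1$.

The **gains of the period** $(t,t+1]$ form the linear space

$$\mathcal H_t:=\{\vartheta^\top X_{t+1}:\ \vartheta \text{ is } \mathbf R^d\text{-valued and } F_t\text{-measurable}\}\cap L^2(P).$$

Its elements are $F_{t+1}$-measurable. A **plan** is an adapted $\mathbf R^d$-valued process $\xi=\{\xi_t,\ 0\le t<T\}$ with $\xi_t^\top X_{t+1}\in\mathcal H_t$ for all $t$. We set

$$G_{s,t}(\xi):=\sum_{s\le m<t}\xi_m^\top X_{m+1},\qquad G_t(\xi):=G_{0,t}(\xi),\qquad W_t(\xi):=E_t[G_{t,T}(\xi)].$$

The **no-arbitrage condition** (NA) says that $0$ is the only nonnegative element of each $\mathcal H_t$.

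## 3. The one-period problems

**Lemma 3.1.** *For $0\le t<T$ there is an $F_t$-measurable $\lambda_t$ such that $Y_{t+1}:=\lambda_t^\top X_{t+1}$ lies in $\mathcal H_t$ and $Z_{t+1}:=1-Y_{t+1}$ satisfies*

$$E_t[Z_{t+1}h]=0\quad\text{for all } h\in\mathcal H_t. \tag{3.1}$$

*With $\kappa_t:=E_t[Y_{t+1}]$ one has $0\le\kappa_t<1$ and*

$$E_t[Y_{t+1}^2]=\kappa_t,\qquad E_t[Z_{t+1}]=E_t[Z_{t+1}^2]=1-\kappa_t. \tag{3.2}$$

*Proof.* Put $b:=E_t[X_{t+1}]$ and $C:=E_t[X_{t+1}X_{t+1}^\top]$. The conditional covariance matrix $C-bb^\top$ is positive semidefinite. Hence $b$ is orthogonal to the kernel of $C$ and lies in its range. Thus $\lambda_t:=\lim_n(C+I/n)^{-1}b$ exists, is $F_t$-measurable and solves $C\lambda_t=b$. For $F_t$-measurable $\vartheta$ we get

$$E_t[Z_{t+1}\,\vartheta^\top X_{t+1}]=\vartheta^\top(b-C\lambda_t)=0 .$$

Here we compute on the $F_t$-sets $\{|\vartheta|+|\lambda_t|\le n\}$, where all terms are integrable. The choice $\vartheta=\lambda_t$ gives $E_t[Y_{t+1}^2]=\kappa_t$. By Jensen's inequality $\kappa_t^2\le\kappa_t$, so $0\le\kappa_t\le1$ and $Y_{t+1}\in L^2(P)$. This proves (3.1) and (3.2). Finally, (3.2) shows that $1_{\{\kappa_t=1\}}=1_{\{\kappa_t=1\}}Y_{t+1}\in\mathcal H_t$, and this variable vanishes by (NA). ∎

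By (3.1), $E_t[(1-h)^2]=1-\kappa_t+E_t[(h-Y_{t+1})^2]$ for $h\in\mathcal H_t$. So $\lambda_t$ is the one-period minimizer lying in the range of $C$, and $\lambda_t$ and $\kappa_t$ are the quantities so denoted in [9].

**Condition 3.2.** *Each $\kappa_t$, $0\le t<T$, is a constant.*

Under this condition, define $\gamma_t>0$ by (1.2), so that $\gamma_T=1$, and consider the sum and the product

$$A_t:=1-\sum_{t\le m<T}\gamma_{m+1}Y_{m+1},\qquad M_t:=Z_{t+1}\cdots Z_T,\qquad 0\le t\le T.$$

Conditioning successively on $F_{t-1},\dots,F_s$ and using (3.2), first for the squares, shows that products of consecutive $Z$'s are square-integrable with

$$E_s[(Z_{s+1}\cdots Z_t)^2]=E_s[Z_{s+1}\cdots Z_t]=\gamma_s/\gamma_t,\qquad 0\le s\le t\le T. \tag{3.3}$$

**Lemma 3.3.** *Assume Condition 3.2. For both $V=A$ and $V=M$, and for $0\le t<T$,*

$$E_t[V_t]=\gamma_t\qquad\text{and}\qquad E_t[V_th]=0\quad\text{for all } h\in\mathcal H_t.$$

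*Proof.* The first equation is trivial at time $T$. For $M$ it is contained in (3.3). For $A$ it follows by telescoping, since $E_m[\gamma_{m+1}Y_{m+1}]=\gamma_{m+1}\kappa_m=\gamma_{m+1}-\gamma_m$.

Now $A_t=A_{t+1}-\gamma_{t+1}Y_{t+1}$ and $M_t=M_{t+1}Z_{t+1}$. In both cases, therefore,

$$E_{t+1}[V_t]=\gamma_{t+1}Z_{t+1}.$$

Hence $E_t[V_th]=\gamma_{t+1}E_t[Z_{t+1}h]=0$ by (3.1). ∎

## 4. Global optimality

**Definition 4.1.** *A plan is globally optimal for $c\in\mathbf R$ if it minimizes $E[\{c-G_T(\xi)\}^2]$ among all plans $\xi$.*

**Theorem 4.2.** *Assume Condition 3.2. Then $\xi^*$ from (1.2) is a plan, and for $0\le t\le T$*

$$1-G_t(\xi^*)=Z_1\cdots Z_t,\qquad E[1-G_t(\xi^*)]=E[\{1-G_t(\xi^*)\}^2]=\gamma_0/\gamma_t .$$

*For every $c\in\mathbf R$, the plan $c\xi^*$ is globally optimal for $c$ and solves (1.1) with $g=c(1-\gamma_0)$. Every plan that is globally optimal for $c$ has the same gain process as $c\xi^*$.*

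*Proof.* The definition of $\xi^*$ gives $1-G_{t+1}(\xi^*)=(1-G_t(\xi^*))Z_{t+1}$. This yields the product formula, and (3.3) yields the square-integrability and the moments.

For $t\le m<T$ and $h\in\mathcal H_m$, Lemma 3.3 gives $E_m[M_th]=Z_{t+1}\cdots Z_m\,E_m[M_mh]=0$. Summing over the periods, we obtain for every plan $\eta$

$$E_t[M_tG_T(\eta)]=\gamma_tG_t(\eta). \tag{4.1}$$

Given a plan $\xi$, take $\eta:=\xi-c\xi^*$, so that $c-G_T(\xi)=cM_0-G_T(\eta)$. The two terms are orthogonal by (4.1) with $t=0$. Hence

$$E[\{c-G_T(\xi)\}^2]=c^2\gamma_0+E[G_T(\eta)^2]. \tag{4.2}$$

So $c\xi^*$ is globally optimal for $c$. Any other minimizer has $G_T(\eta)=0$, and then $G_t(\eta)=0$ for all $t$ by (4.1). Under the constraint of (1.1), the left side of (4.2) equals $\operatorname{Var}[G_T(\xi)]+c^2\gamma_0^2$, so $c\xi^*$ also solves (1.1). ∎

## 5. Local optimality

**Definition 5.1.** *A plan $\zeta$ is locally optimal for $c\in\mathbf R$ if, for each $0\le t<T$, it minimizes $E_t[\{c-G_{t,T}(\xi)\}^2]$ among the plans $\xi$ with $G_{t+1,T}(\xi)=G_{t+1,T}(\zeta)$.*

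Given $\zeta$ and $c$, we write $R_t:=c-G_{t,T}(\zeta)$. The next two results do not require Condition 3.2.

**Lemma 5.2.** *A plan $\zeta$ is locally optimal for $c$ if and only if*

$$E_t[R_th]=0\quad\text{for all } h\in\mathcal H_t,\ 0\le t<T. \tag{5.1}$$

*Any two such plans have the same gain process.*

*Proof.* The variables $c-G_{t,T}(\xi)$ that compete at time $t$ are exactly the $R_t-h$ with $h\in\mathcal H_t$. So local optimality means that $2E_t[R_th]\le E_t[h^2]$ for all such $h$ and all $t$. This follows from (5.1). Conversely, it implies (5.1) on replacing $h$ by $\pm h/n$ and letting $n\to\infty$.

Suppose that two such plans have different gains, and let $(t,t+1]$ be the last period in which they do. Then $h:=R_t-R_t'$ is a nonzero element of $\mathcal H_t$. By (5.1) it is orthogonal to $R_t$ and to $R_t'$, hence to itself, which is impossible. ∎

**Theorem 5.3.** *Let $\zeta$ be locally optimal for $c$, let $0\le t<T$, and let $\xi$ be a plan with $W_m(\xi)=W_m(\zeta)$ for $t<m<T$. Put $\eta:=\xi-\zeta$.*

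*(a)* $\;E_t[\{c-G_{t,T}(\xi)\}^2]=E_t[\{c-G_{t,T}(\zeta)\}^2]+E_t[G_{t,T}(\eta)^2]$.

*(b) If also $W_t(\xi)=W_t(\zeta)$, then* $\;\operatorname{Var}_t[G_{t,T}(\xi)]=\operatorname{Var}_t[G_{t,T}(\zeta)]+E_t[G_{t,T}(\eta)^2]$.

*Proof.* Let $h_m:=\eta_m^\top X_{m+1}\in\mathcal H_m$. Since $W_T(\eta)=0$, the hypothesis gives

$$E_m[h_m]=W_m(\eta)-E_m[W_{m+1}(\eta)]=0,\qquad t<m<T.$$

For $t\le m<T$ we have $R_t=R_m-G_{t,m}(\zeta)$, where $G_{t,m}(\zeta)$ is $F_m$-measurable and vanishes for $m=t$. With (5.1) it follows that

$$E_m[R_th_m]=E_m[R_mh_m]-G_{t,m}(\zeta)\,E_m[h_m]=0.$$

Summing over $m$ gives $E_t[R_tG_{t,T}(\eta)]=0$. Since $c-G_{t,T}(\xi)=R_t-G_{t,T}(\eta)$, this proves (a). Subtracting $\{c-W_t(\zeta)\}^2$ from both sides proves (b). ∎

**Theorem 5.4.** *Assume Condition 3.2. Then $\xi^0$ from (1.2) is a plan with $W_t(\xi^0)=1-\gamma_t$ for all $t$. For every $c\in\mathbf R$, the plan $c\xi^0$ is locally optimal for $c$ and solves (1.3) for each $0\le t<T$.*

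*Proof.* The one-period gains $\gamma_{t+1}Y_{t+1}$ of $\xi^0$ lie in $\mathcal H_t$, and $c-G_{t,T}(c\xi^0)=cA_t$. So Lemma 3.3 gives both $W_t(\xi^0)=1-\gamma_t$ and (5.1) for $\zeta=c\xi^0$. Now apply Lemma 5.2 and Theorem 5.3(b). ∎

Theorems 4.2 and 5.4 prove (A)–(C). With the uniqueness statements and (3.2), they also give the comparison of the two plans in [9, Corollaries 5.7 and 5.9].

**Corollary 5.5.** *Assume Condition 3.2. Every plan that is locally or globally optimal for $1$ has expected gain $1-\gamma_0$. Its gain over $(t,t+1]$ is $a_tY_{t+1}$, where $a_t=\gamma_{t+1}$ in the local case and $a_t=Z_1\cdots Z_t$ in the global case. Given $F_t$, this gain has mean $a_t\kappa_t$ and variance $a_t^2\kappa_t(1-\kappa_t)$.*

Finally, (4.2) with $c=1$ and $\xi=\xi^0$ shows what local optimality costs in total variance under Condition 3.2:

$$\operatorname{Var}[G_T(\xi^0)]=\operatorname{Var}[G_T(\xi^*)]+E[\{G_T(\xi^0)-G_T(\xi^*)\}^2].$$

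## References

[1] S. Basak and G. Chabakauri, *Dynamic mean-variance asset allocation*, Rev. Financ. Stud. **23** (2010), 2970–3016.

[2] N. Bäuerle and A. Jaśkiewicz, *Time-consistency in the mean-variance problem: a new perspective*, arXiv:2301.11218.

[3] A. Černý and J. Kallsen, *Hedging by sequential regressions revisited*, Math. Finance **19** (2009), 591–617.

[4] C. Czichowsky, *Time-consistent mean-variance portfolio selection in discrete and continuous time*, Finance Stoch. **17** (2013), 227–271; arXiv:1205.4748.

[5] H. Föllmer and M. Schweizer, *Hedging by sequential regression: an introduction to the mathematics of option trading*, ASTIN Bulletin **19**, Supplement (1989), 29–42.

[6] L.P. Hansen and S.F. Richard, *The role of conditioning information in deducing testable restrictions implied by dynamic asset pricing models*, Econometrica **55** (1987), 587–613.

[7] D. Li and W.-L. Ng, *Optimal dynamic portfolio selection: multiperiod mean-variance formulation*, Math. Finance **10** (2000), 387–406.

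[8] H.M. Markowitz, *Portfolio selection*, J. Finance **7** (1952), 77–91.

[9] M. Schäl, *Local optimality in the multi-dimensional multi-period mean-variance portfolio problem*, Institut für Angewandte Mathematik, Universität Bonn.

[10] M. Schweizer, *Variance-optimal hedging in discrete time*, Math. Oper. Res. **20** (1995), 1–32.

[11] M. Schweizer, *Approximation pricing and the variance-optimal martingale measure*, Ann. Probab. **24** (1996), 206–236.
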